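# How finely can the diurnal pattern be resolved from noisy prices? A minimax assessment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the diurnal variance at a fixed time of day can be estimated from $T$ days with $n$ noisy prices each. Spot variance is the product of an $s$-Hölder periodic pattern, $0<s\le1$, and a stationary short-memory factor, with arbitrary leverage. The noise is serially independent and independent of the price, and its variance is not assumed to follow the pattern. For continuous martingale prices, the minimax rate is
$$T^{-1/2}+(n^{3/2}T)^{-s/(2s+3)}+n^{-s}.$$
Once $T\gg n^s$, the pattern is thus resolved on a finer scale than the usual pre-averaging window. The optimal estimator multiplies a short pre-averaged return by a long one, and we prove that the long window is indispensable. We also find the exact rate when there is an $L^4$-bounded drift of any Hölder regularity between $0$ and $1/2$. With an $L^4$-bounded drift, bounded volatility and sub-Gaussian noise, square-integrable jumps of activity $\beta<1$ add the term $n^{-(2-\beta)/4}$, up to factors logarithmic in $n$ and $T$. In that model, and for $s\ge1/2$, the first-stage accuracy $o(n^{-1/4})$ required by Christensen, Hounyo and Podolskij is attainable if and only if $T/\sqrt n\to\infty$.

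## 1 Introduction

Intraday volatility has a recurrent shape. It is high after the open, low at midday, and peaks sharply at scheduled announcements. This shape is usually estimated by pooling many trading days and is then divided out of the returns (Andersen and Bollerslev, 1997). Whatever error is made in that first stage is inherited by the subsequent analysis.

Christensen, Hounyo and Podolskij (2018), henceforth CHP, follow this route to test whether any heteroskedasticity survives the diurnal correction. Their first stage averages squared returns, sampled $m$ times a day, over $T$ days. They state an error bound with leading term $mT^{-1/2}$ and choose $T$ so that it is $o(n^{-1/4})$. They also remark that pre-averaging and truncation might give a better rate, but leave the matter open.

For a single day, the limits imposed by noise are well understood. Integrated variance is estimable at rate $n^{-1/4}$ (Gloter and Jacod, 2001; Reiß, 2011), and spot variance of smoothness $s$ at rate $n^{-s/(4s+2)}$ (Munk and Schmidt-Hieber, 2010; Hoffmann, Munk and Schmidt-Hieber, 2012). The smoothing bandwidth there is always longer than the pre-averaging window $n^{-1/2}$.

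For many days, Andersen, Su, Todorov and Zhang (2024) develop functional inference in a regime where the sampling error of average volatility dominates. Mohammadi, Santoro and Panaretos (2024) recover a deterministic diffusion coefficient from independent noisy paths of a linear diffusion observed at random times. For $C^1$ coefficients and dense sampling, their uniform rate is $(\log T/T)^{1/4}$. Phase transitions in $(n,T)$ are known for the mean of functional data (Cai and Yuan, 2011). These results do not give the optimal rate for the problem of CHP.

In this paper, we find that rate for pointwise loss and all combinations of $n$ and $T$. It is exact up to constants for continuous prices. With jumps it is exact up to logarithms, under tail conditions on volatility and noise. Throughout, the noise is exogenous and serially independent, and its variance is not assumed to reveal the pattern (see Remark 1).

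The main finding is that the pre-averaging window is not the resolution limit. A pre-averaged return over a very short interval is mostly noise, and squaring it squares the noise. Multiplying it by a longer return that covers the same interval keeps the resolution at a much smaller variance. The length of the long return is limited in turn by the drift, and matching lower bounds show that this trade-off cannot be avoided.

Section 2 sets out the model and the rates. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Section 5 derives the number of days needed, and Section 6 concludes. Proofs are in the appendices.

## 2 Theoretical setup

The efficient log-price is defined on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ by
$$X_t=X_0+\int_0^t a_x\,dx+\int_0^t\sigma_x\,dW_x+J_t,\qquad t\in[0,T].$$
Here $W$ is a Brownian motion, $a$ is predictable, $\sigma$ is adapted and càdlàg, and $J$ is the sum of the jumps. One unit of time is one day. We fix $K\ge3$ and $s\in(0,1]$, and write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm.

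**Assumption (D1):** $\sigma_t^2=v_t\,u(t)$, where $u$ is deterministic.

**Assumption (D2):** $v$ is stationary, with mean $\mu\ge1/K$, $\|v_t\|_2\le K$ and $\sum_{k\ge0}|\operatorname{cov}(v_t,v_{t+k})|\le K$.

**Assumption (D3):** $u$ is positive and 1-periodic, $\int_0^1u=1$, and $|u(t)-u(t')|\le K|t-t'|^s$ on $[0,1)$.

In the notation of CHP, $u(t)=\sigma_{u,t}^2$ and $v_t=\sigma_{sv,t}^2$. Their smoothness condition corresponds to $s=1$. Smaller $s$ accommodates the rough patterns they observe in the data. The dependence between $v$ and $W$ is unrestricted.

**Assumption (D4-$\eta$):** $\|a_t\|_4\le K$ and $\|a_t-a_{t'}\|_4\le2K|t-t'|^\eta$, where $\eta\in[0,1/2]$.

For $\eta=0$ this is the drift condition of CHP. The case $\eta=1/2$ is the regularity of an Itô process.

**Assumption (J-$\beta$):** The jump measure has compensator $dt\,F_t(dx)$, with $\int(|x|^\beta+x^2)F_t(dx)\le K$, where $\beta\in[0,1)$.

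The kernel $F_t$ may be random and may have a diurnal pattern of its own.

### 2.1 Microstructure noise

We observe $Y_i=X_{i/n}+\epsilon_i$ for $i=1,\dots,nT$, where $n\ge2$ and $T\ge1$.

**Assumption (A):** The $\epsilon_i$ are mutually independent and independent of $\mathcal F_T$, with $E\epsilon_i=0$ and $E\epsilon_i^2\le K$.

When there are jumps, we also impose:

**Assumption (B):** $v_t\le K$ and $E\exp(\epsilon_i^2/K)\le K$.

**Remark 1.** The baseline model of CHP sets $E\epsilon_i^2=\omega^2u(i/n)$. If that link is known to hold, the pattern can be read from the noise itself, since half a squared tick return has mean close to $\omega^2u(i/n)$. Our lower bounds do not apply to that problem. The diurnal estimator of CHP does not exploit the link, and their simulations use noise that is homoskedastic within the day. Our upper bounds allow any variance profile, and our lower bounds use i.i.d. $N(0,1)$ noise.

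### 2.2 The minimax risk

We consider three classes of models, all satisfying (D1)–(D3) and (A):

- $\mathcal P^{\rm mart}$: $a=0$ and $J=0$.
- $\mathcal P^{\rm drift}_\eta$: (D4-$\eta$) holds and $J=0$.
- $\mathcal P^{\rm jump}_\beta$: (D4-0), (J-$\beta$) and (B) hold.

For a fixed $\tau\in(0,1)$, the minimax risk over a class $\mathcal P$ is
$$R_{n,T}(\mathcal P)=\inf_{\tilde u}\sup_{\mathcal P}E|\tilde u-u(\tau)|.$$
The relevant rates are
$$r^{\rm mart}=T^{-1/2}+(n^{3/2}T)^{-s/(2s+3)}+n^{-s},\tag{1}$$
$$r^{\rm drift}_\eta=r^{\rm mart}+(n^2T)^{-\gamma}+n^{-(1/2+\eta)},\tag{2}$$
where
$$\frac1\gamma=\begin{cases}2+\dfrac1s+\dfrac{6}{1+2\eta},& s\ge\frac12+\eta,\\[2ex] 2+\dfrac3s+\dfrac{2s+1}{2s(1+\eta)},& s<\frac12+\eta.\end{cases}\tag{3}$$
Below, $c$ and $C$ are positive constants that depend only on $(s,\eta,\beta,K,\tau)$.

## 3 A short-by-long estimator of diurnal variance

### 3.1 Pre-averaging with two window lengths

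We apply pre-averaging (Jacod, Li, Mykland, Podolskij and Vetter, 2009; Podolskij and Vetter, 2009) on three interlaced subgrids. For a center $i$, a residue $e\in\{0,1,2\}$ and integers $F\ge0$, $H\ge1$, let
$$S_i^e(F,H)=\frac1H\sum_{k=F+1}^{F+H}\big(Y_{i+e+3k}-Y_{i+e-3k}\big).$$
The efficient-price part of this statistic is $\int g\,dX$ for a step function $0\le g\le1$. The function equals one for $nt\in(i-3F,i+3F]$ and vanishes for $|nt-i-e|>3(F+H)$. The noise part has variance at most $2K/H$.

Choose a bandwidth $h\ge1/n$ and a long window $\ell\in[1/n,n^{-1/2}]$. From here on, put
$$m=h\wedge\ell,\qquad M=\lceil nm\rceil,\qquad L=\lceil n\ell\rceil.$$
The short and the long return are
$$A_i=S_i^0(0,M),\qquad B_i=S_i^1(M,L),$$
with weight functions $g_A$ and $g_B$. For continuous prices we use the product $\xi_i=A_iB_i$.

The two factors share no observation, so the noise causes no bias. Moreover, $g_B=1$ on the support of $g_A$. For martingale prices, therefore,
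$$E\xi_i=\int g_A(t)\,E\sigma_t^2\,dt,\qquad\text{where}\quad \lambda:=\int g_A=\frac{3(M+1)}n.$$
The resolution is set by the short window alone. The product is a finite-difference relative of the off-diagonal covariance derivative used by Mohammadi, Santoro and Panaretos (2024).

### 3.2 Truncation

With jumps we modify the threshold method of Mancini (2009). Discarding the whole product when a jump is detected can cause a selection bias, because the jump intensity may react to past returns. We therefore remove only its central part. Set
$$b=n^{-1/4}\vee\Big(\frac{\ell}{nm}\Big)^{1/(2+\beta)},\qquad B_i^\circ=S_i^1(M,M),\qquad D_i=S_i^2\big(3M,\lceil b^{-2}\rceil\big),$$
and
$$\xi_i=A_i\big(B_i-B_i^\circ\,1\{|D_i|>\upsilon\}\big),\qquad \upsilon=\kappa\,b\log n,\tag{4}$$
where $\kappa$ is a sufficiently large constant.

### 3.3 The estimator and its risk

With $Q=\lceil h/m\rceil$ blocks per day, define
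$$\hat f_k=\frac1{(T-2)Q\lambda}\sum_{d=1}^{T-2}\sum_{j=0}^{Q-1}\xi_{dn+k+18Lj},\qquad \hat\mu=\frac1n\sum_{k=1}^n\hat f_k.$$
The estimator $\hat u(\tau)$ is $\hat f_{\lceil n\tau\rceil}/(\hat\mu\vee K^{-1})$, projected onto $[0,K+1]$.

For a target accuracy $r$, take $h=r^{1/s}$. In $\mathcal P^{\rm mart}$ take $\ell=n^{-1/2}$. In the other classes take $\ell=n^{-1/2}\wedge\ell_*(r)$, where
$$\ell_*(r)=\begin{cases}r^{2/(1+2\eta)},& s\ge\frac12+\eta,\\ r^{(2s+1)/(2s(1+\eta))},& s<\frac12+\eta,\end{cases}\tag{5}$$
and $\eta=0$ in $\mathcal P^{\rm jump}_\beta$. For $r\le1$, we have $\ell_*\le h$ in the first case and $\ell_*\ge h$ in the second. If $r$ exceeds a small constant, we simply set $\hat u(\tau)=1$.

**Theorem 3.1.** *For all $n\ge2$ and $T\ge1$, the estimator satisfies $\sup_{\mathcal P}E|\hat u(\tau)-u(\tau)|\le Cr$ in each of the following cases:*

1. *$\mathcal P=\mathcal P^{\rm mart}$ and $r=r^{\rm mart}$;*
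2. *$\mathcal P=\mathcal P^{\rm drift}_\eta$ and $r=r^{\rm drift}_\eta$;*
3. *$\mathcal P=\mathcal P^{\rm jump}_\beta$ and $r=r^{\rm drift}_0+n^{-(2-\beta)/4}\log^2n$, with $\xi_i$ given by (4).*

## 4 Lower bounds

**Theorem 4.1.** *For all $n\ge2$ and $T\ge1$,*
$$R_{n,T}(\mathcal P^{\rm mart})\ge c\,r^{\rm mart},\qquad R_{n,T}(\mathcal P^{\rm drift}_\eta)\ge c\,r^{\rm drift}_\eta,$$
$$R_{n,T}(\mathcal P^{\rm jump}_\beta)\ge c\Big(r^{\rm drift}_0+\frac{n^{-(2-\beta)/4}}{\log^2(nT)}\Big).$$
*The bounds remain valid if the noise is known to be i.i.d. $N(0,1)$, $u$ is infinitely differentiable, and $v$ is bounded, smooth and independent of $W$.*

Most of the terms come from pairs of prices $X^\pm=W\pm\theta Z$, where $Z$ is a Gaussian process driven by $W$. The martingale part of $Z$ puts a bump into the diurnal pattern. Its drift then cancels the effect of that bump on the covariance of any two prices more than about $\ell$ apart. What remains is concealed by the noise. The least favorable drift takes a different form according to whether it acts faster or slower than the bump, which explains the two cases in (3).

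The next result shows that data far outside the bandwidth have to be used.

**Proposition 4.1.** *Let $(n^2T)^{-1/(2s+4)}\le\delta\le\frac12\min(\tau,1-\tau)$. Consider an estimator that knows $\mu$ and otherwise uses only returns with both endpoints in $[d+\tau-\delta,d+\tau+\delta]$ for some day $d$. Its maximal risk over $\mathcal P^{\rm mart}$ is at least $c(n^2T\delta)^{-s/(2s+3)}$.*

Suppose that $T/n^s\to\infty$ and that the middle term of (1) dominates. The optimal bandwidth is then $o(n^{-1/2})$. Yet every estimator confined to a window $\delta=o(n^{-1/2})$ misses the optimal rate.

**Remark 2.** Averaging over days does not by itself remove jumps, contrary to what Proposition 3.1 of CHP asserts. Let $X$ be a Brownian motion plus an independent symmetric compound Poisson process. At every sampling frequency, the normalized expected squared return includes the full expected daily jump variation, and an autocovariance correction for noise leaves it in place. Theorem 4.1 shows that no polynomial number of days allows any estimator to go below $n^{-(2-\beta)/4}$, up to logarithms, uniformly over $\mathcal P^{\rm jump}_\beta$.

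## 5 How many days are needed?

Comparing the powers in (1) and (2) gives the following regimes for $s=1$.

| Model | Rate is $T^{-1/2}$ for | Intermediate rate | Final rate | Reached at |
|---|---|---|---|---|
| Martingale | $T\le n$ | $(n^{3/2}T)^{-1/5}$ | $n^{-1}$ | $T=n^{7/2}$ |
| Drift, $\eta=1/2$ | $T\le n$ | $(n^2T)^{-1/6}$ | $n^{-1}$ | $T=n^4$ |
| Drift, $\eta=0$ | $T\le n^{4/7}$ | $(n^2T)^{-1/9}$ | $n^{-1/2}$ | $T=n^{5/2}$ |
| Jumps, $\beta=1/2$ | $T\le n^{4/7}$ | $(n^2T)^{-1/9}$ | $n^{-3/8}$ | $T=n^{11/8}$ |

The last two entries of the bottom row hold up to logarithms, for $T$ polynomial in $n$.

Rough patterns have an additional regime. For $s=1/3$ in $\mathcal P_0^{\rm drift}$, the rate passes through
$$T^{-1/2},\qquad(n^{3/2}T)^{-1/11},\qquad(n^2T)^{-2/27},\qquad n^{-1/3},$$
with transitions at $T=n^{1/3}$, $n^{7/10}$ and $n^{5/2}$.

**Corollary 5.1.** *Let $\mathcal P$ be $\mathcal P_0^{\rm drift}$ or $\mathcal P_\beta^{\rm jump}$, and let $n\to\infty$. Then $R_{n,T}(\mathcal P)=o(n^{-1/4})$*

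- *if and only if $T/\sqrt n\to\infty$, when $s\ge1/2$;*
- *if and only if $T/n^{(7-10s)/(8s)}\to\infty$, when $1/4<s<1/2$;*
- *for no choice of $T$, when $s\le1/4$.*

*Proof.* The jump term is $o(n^{-1/4})$ because $\beta<1$. The term $n^{-s}$ requires $s>1/4$. The three terms that involve $T$ require $T\gg n^{1/2}$, $T\gg n^{3/(4s)-1}$ and $T\gg n^{1/(4\gamma)-2}$. The last exponent equals $1/(4s)$ for $s\ge1/2$ and $(7-10s)/(8s)$ for $s<1/2$. Taking the largest exponent gives the claim. ∎

CHP assume $T\propto n^{\delta_3}$ with $\delta_3>1/2+2\delta_2$, where their coarse sampling frequency is proportional to $n^{\delta_2}$. For the pointwise accuracy they require, the summand $2\delta_2$ can thus be removed, and the exponent $1/2$ cannot be lowered. The corollary concerns this first-stage accuracy only. It does not say that every valid test needs it.

## 6 Conclusion

Pooling days makes the diurnal pattern visible below the pre-averaging window. A short-by-long product attains the optimal pointwise rate for continuous prices with exogenous, serially independent noise. With finite-variation jumps and the tail conditions (B), a partial truncation attains it up to logarithms in the jump term.

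We have not determined the exact logarithmic factor. The tuning also uses $s$, $\eta$ and $\beta$, so adaptation to these parameters remains open.

## Appendix A: Proof of Theorem 3.1

Since $0<u\le K+1$, we may assume that $r$ is small. Then $n$ and $T$ are large, and the observations entering $\hat f_k$ on different days are disjoint.

Fix $k$. We call the time interval $((i-9L)/n,(i+9L)/n]$ around a center $i$ its *block*. The blocks are disjoint and contain the supports of $A_i$, $B_i$ and $B_i^\circ$. We drop the index $i$, and write $A^Z$, $B^Z$ and so on for the statistics computed from a process $Z$. Let $X^c=\int\sigma\,dW$.

### A.1 Preliminaries

The tuning satisfies
$$\frac1n\le m\le\ell\le n^{-1/2},\qquad Tn^2h\ell m^2r^2\ge1.\tag{6}$$
The lower bound on $m$ follows from $r\ge n^{-s}$ and, when there is a drift, $r\ge n^{-(1/2+\eta)}$.

For the last inequality, suppose first that $\ell=\ell_*$. Then the product equals $Tn^2r^{1/\gamma}\ge1$. If instead $\ell=n^{-1/2}$, it is the smaller of $Tn^{3/2}r^{2+3/s}\ge1$ and
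$$Tn^{1/2}r^{2+1/s}=(Tr^2)^{2/3}(Tn^{3/2}r^{2+3/s})^{1/3}\ge1.$$

In the classes with drift we also have
$$\ell^{1+\eta}m^{-1/2}\le r,\tag{7}$$
because the left side increases in $\ell$ and equals $r$ at $\ell_*$. Finally, (6) implies
$$m\le \frac2M,\qquad \ell\le \frac2L,\qquad m\ell\le\frac1n\le\frac4{ML}.\tag{8}$$

Call a family of block variables $Z_i$ *negligible* if $E\big|\sum_iZ_i\big|\le Cr(T-2)Q\lambda$. Since $\lambda\ge3m$ and $Q\ge h/m$, (6) shows that either of the following is sufficient:

- **(a)** $E|Z_i|\le Cmr$.
- **(b)** The $Z_i$ are centered and uncorrelated, with $EZ_i^2\le C/(ML)$.

**Lemma A.1.** *In all three cases, $\xi-\int g_A\sigma_t^2\,dt$ is negligible, uniformly in $k$.*

We first deduce the theorem. The normalized sum of the terms $\int g_A\sigma_t^2dt$ equals
$$\int\omega_k(t)\,u(t)\,\frac1{T-2}\sum_{d=1}^{T-2}v_{t+d}\,dt,$$
where $\omega_k$ is a probability density supported within $Ch$ of $k/n$. By (D2), the inner average is within $CT^{-1/2}$ of $\mu$ in $L^2$. Hence
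$$E\Big|\hat f_k-\mu\int\omega_ku\Big|\le Cr.$$

The $\omega_k$ are grid translates of one function that is constant on grid intervals. Periodicity gives $n^{-1}\sum_k\int\omega_ku=\int_0^1u=1$, so $E|\hat\mu-\mu|\le Cr$. For $k=\lceil n\tau\rceil$, (D3) gives $|\int\omega_ku-u(\tau)|\le Ch^s=Cr$. The theorem now follows from
$$|\hat u(\tau)-u(\tau)|\le K|\hat f_k-\mu u(\tau)|+K(K+1)|\hat\mu-\mu|.$$

### A.2 Proof of Lemma A.1 for continuous prices

*Noise.* The variables $A^\epsilon B^X+A^XB^\epsilon+A^\epsilon B^\epsilon$ are centered and independent across blocks, given $\mathcal F_T$. Their second moments are at most $C(\ell/M+m/L+1/(ML))$. By (8), they satisfy (b).

*Martingale part.* Since $g_Ag_B=g_A$, the variables $A^{X^c}B^{X^c}-\int g_A\sigma_t^2dt$ are martingale differences along the blocks. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities bound their second moments by $Cm\ell$. They satisfy (b).

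*Drift.* The remaining terms are
$$B^{X^c}\!\int g_Aa\,dt+A^{X^c}\!\int g_Ba\,dt+\int g_Aa\,dt\int g_Ba\,dt.$$
In the first two, replace $a_t$ by its value at the left endpoint of the block. This gives martingale differences with second moments at most $Cm\ell$, which satisfy (b).

The replacement error and the third term have $L^1$ norm at most
$$C\ell^\eta(m\sqrt\ell+\ell\sqrt m)+Cm\ell\le C\ell^{1+\eta}\sqrt m.$$
By (7), they satisfy (a). ∎

### A.3 Proof of Lemma A.1 with jumps

We use two standard inequalities for a martingale $N$ starting at zero. If $|\Delta N|\le b$ and $\langle N\rangle\le V$, then
$$\mathbb P(|N_t|>x)\le2\exp\{-x^2/(2V+2bx)\}$$
(van de Geer, 1995, Lemma 2.1). Also, $EN_t^4\le C\{E\langle N\rangle_t^2+E\sum_{x\le t}(\Delta N_x)^4\}$ (see Jacod and Protter, 2012, Section 2.1).

*Step 1: Orders of magnitude.* Put $p=b^{2-\beta}$, $w=m+1/(nb^2)$ and $q=wb^{-\beta}$. Then $b\le1$ and
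$$w\le2n^{-1/2}\le2b^2,\qquad m\le q\le2p,\qquad q\ell\le2m,\tag{9}$$
$$mb^{4-\beta}\le1/n,\qquad p\log^2n\le Cr.\tag{10}$$
The bounds (9) follow from (6) and the definition of $b$. If $b=n^{-1/4}$, then (10) is immediate. Otherwise $b^{2+\beta}=\ell/(nm)$, so $mb^{4-\beta}\le mb^{2+\beta}\le1/n$. In that case (7) also gives $b^{2+\beta}\le r/(n\sqrt m)\le rn^{-1/2}$, whence $p\le rn^{-(1-\beta)/2}$.

Call a jump *big* if its absolute size exceeds $b$. Big jumps have intensity at most $Kb^{-\beta}$. Let $X'$ be $X$ with its big jumps removed. Then $X'$ is the sum of an $L^4$-bounded drift, $X^c$, and a martingale $N$ with $|\Delta N|\le b$ and $d\langle N\rangle\le Kp\,dt$.

Let $I^\circ$ and $I^+$ be the supports of the weights of $B^\circ$ and $D$. Their lengths are at most $Cm$ and $Cw$. The set $I^\circ$ contains the support of $g_A$, and the weight of $D$ equals one on $I^\circ$.

Write $D'=D^{X'}+D^\epsilon=D'_1+D'_2$, where $D_1'$ is the drift contribution. By (B), (9) and the exponential inequality,
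$$\|D_1'\|_4\le Cw,\qquad \mathbb P(|D_2'|>yb)\le Ce^{-cy}\quad(y>0).\tag{11}$$
Let $\mathcal E=\{|D|>\upsilon\}$. We have $D=D'$ unless $I^+$ contains a big jump. For large $\kappa$, therefore,
$$\mathbb P(\mathcal E)\le C(q+w^4b^{-4}+n^{-2})\le Cq.\tag{12}$$

*Step 2: Noise.* Within a day all centers are congruent modulo three. No observation used in any $D_i$ is therefore used in any $A_j$, $B_j$ or $B_j^\circ$. Condition on $\mathcal F_T$ and the noise in all the $D_i$. The $\xi_i$ are then independent, with conditional means
$$\bar\xi=A^X(B^X-B^{\circ X})+A^XB^{\circ X}1_{\mathcal E^c}.\tag{13}$$
Since $E(A^X)^2+E(B^{\circ X})^2\le Cm$ and $E(B^X)^2\le C\ell$,
$$E(\xi-\bar\xi)^2\le C\Big(\frac\ell M+\frac mM+\frac1{ML}+\frac{\mathbb P(\mathcal E)}{M^2}\Big)\le\frac C{ML}.$$
Here we used (8), (12) and $q\le2m/\ell\le4M/L$. Thus $\xi-\bar\xi$ satisfies (b).

*Step 3: The first term of (13).* Compensating all jumps writes $X$ as an $L^4$-bounded drift plus a martingale $\bar N$ with $d\langle\bar N\rangle\le C\,dt$. The terms that involve the drift have $L^1$ norm at most $C\ell\sqrt m\le Cmr$.

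The weight of $B-B^\circ$ vanishes on the support of $g_A$. Split it into its parts before and after that support, and condition successively. This shows that $A^{\bar N}(B^{\bar N}-B^{\circ\bar N})$ is a martingale difference with second moment at most $Cm\ell$. The first term of (13) is therefore negligible.

*Step 4: The central product without big jumps.* Let $z'=A^{X'}B^{\circ X'}$. Its drift terms have $L^1$ norm at most $Cm^{3/2}\le Cmr$.

The product of the two martingale parts, minus $\int g_A(\sigma_t^2dt+d\langle N\rangle_t)$, is a martingale difference. By the fourth-moment inequality and (10), its second moment is at most $C(m^2+mb^{4-\beta})\le C/n$. Finally, $\int g_A\,d\langle N\rangle\le Cmp\le Cmr$. Hence $z'-\int g_A\sigma_t^2dt$ is negligible.

*Step 5: The truncation error.* It remains to show that $z=A^XB^{\circ X}1_{\mathcal E^c}$ satisfies $E|z-z'|\le Cmr$.

Let $\mathcal E_1$ be the event that $I^\circ$ contains a big jump, so that $\mathbb P(\mathcal E_1)\le Cmb^{-\beta}\le Cq$. Let $\mathcal E_2\subset\mathcal E_1$ be the event that, in addition, $I^+$ contains at least two big jumps. Put $U=|A^{X'}|+|B^{\circ X'}|$, and let $V$ be the sum of the absolute big jumps in $I^\circ$.

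On $\mathcal E_1\setminus\mathcal E_2$ we have $V=|D-D'|$. Consequently,
$$|z-z'|\le2U^21_{\mathcal E\cup\mathcal E_1}+2V^21_{\mathcal E_2}+2(\upsilon+|D'|)^21_{\mathcal E_1}.\tag{14}$$

Consider the first term. The contribution of $X^c$ to $U$ is sub-Gaussian with scale $C\sqrt m$. Splitting at a large multiple of $\sqrt{m\log n}$ bounds its second moment on $\mathcal E\cup\mathcal E_1$ by $Cm(q\log n+1/n)$. The contributions of $N$ and the drift have second moments at most $Cmp$ and $Cm^2$. The total is at most $Cmp\log n$.

For the second term, suppose $f_1,f_2\ge0$ are deterministic and $\int f_j(t,x)F_t(dx)\le c_j(t)$ with deterministic $c_j$. Compensating the later jump first gives
$$E\sum_{t\ne t'}f_1(t,\Delta X_t)f_2(t',\Delta X_{t'})\le\int c_1\int c_2.$$
The cross products in $V^2$ thus contribute at most $Cm^2$. On $\mathcal E_2$, each squared jump in $V^2$ is accompanied by another big jump in $I^+$, so the squares contribute at most $Cmq$. The total is at most $Cmp$.

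For the third term, (11) and the Cauchy–Schwarz inequality give the bound
$$C\{\upsilon^2mb^{-\beta}+n^{-2}+w^2(mb^{-\beta})^{1/2}\}\le Cmp\log^2n.$$
Here we used $w^2\le4b^2n^{-1/2}\le4b^2\sqrt m$. By (10), all three terms in (14) satisfy (a). ∎

## Appendix B: Proofs of the lower bounds

Throughout, $X_0=0$ and the noise is i.i.d. $N(0,1)$. We use Le Cam's two-point bound: if the data laws of two models are within total variation distance $1/2$, every estimator has risk at least a quarter of the difference in $u(\tau)$ under one of them.

It suffices to treat each term of a rate separately, and only when it is the largest. All models below satisfy (B), and those in $\mathcal P^{\rm mart}$ belong to all three classes. The letter $c_0$ denotes a sufficiently small constant.

### B.1 The term $T^{-1/2}$

Let $\pi_0\ge0$ be smooth and supported in $(-1,1)$, with $\sum_j\pi_0(t-j)=1$. Let $U$ be uniform on $[0,1)$. Let $\zeta_j,\zeta_j'$, $j\in\mathbb Z$, have density $\cos^2(\pi x/2)$ on $[-1,1]$. All these variables are independent, $\mathcal F_0$-measurable and independent of $W$. For a small fixed $\alpha>0$, put
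$$G_t=\alpha\sum_j\pi_0(t-U-j)\{\zeta_j\cos2\pi(t-U)+\zeta_j'\sin2\pi(t-U)\},\qquad \bar v_t=\frac{e^{G_t}}{E(e^{G_t}\mid U)}.$$
The process $\bar v$ is smooth and stationary, with values in $[e^{-4\alpha},e^{4\alpha}]$. Given $U$, it has mean one and is independent at lags of two or more. It therefore satisfies (D2).

With $\theta=c_0T^{-1/2}$ and $a=J=0$, compare
$$\sigma_t^2=\bar v_t\qquad\text{and}\qquad\sigma_t^2=\bar v_t\,e^{\theta\cos2\pi(t-\tau)}.$$
After the normalizing constant is moved into $v$, both models belong to $\mathcal P^{\rm mart}$. Their values of $u(\tau)$ differ by at least $\theta/2$.

The second variance path arises from the first by shifting every pair $(\zeta_j,\zeta_j')$ by $(\theta/\alpha)(\cos2\pi(\tau-U),\sin2\pi(\tau-U))$, with the denominator of $\bar v$ held fixed. At most $T+3$ pairs affect the data. The square root of their density has a square-integrable derivative. The squared Hellinger distance is therefore at most $CT\theta^2=Cc_0^2$, which proves the bound.

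### B.2 Gaussian pairs and the term $n^{-s}$

Let $\varphi$ be smooth and 1-periodic, with $|\varphi|\le1$, $\varphi(\tau)=1$ and $\int_0^1\varphi=0$. Let $dZ=\varphi\,dW+z_t\,dt$ with $Z_0=0$, where $z$ is adapted and linear in $W$. For $0<\theta\le1/2$, set
$$X^\pm=W\pm\theta Z.$$
Both models have the same constant $v=\mu=1+\theta^2\int_0^1\varphi^2$. Their patterns are $u^\pm=(1\pm\theta\varphi)^2/\mu$, so $u^+(\tau)-u^-(\tau)\ge2\theta$.

The data are centered Gaussian, with covariance matrices $\Sigma_\pm\ge I$. The terms in $\theta^2$ cancel in $\Gamma=\Sigma_+-\Sigma_-$. At grid times $t,t'$,
$$\Gamma(t,t')=2\theta\{\operatorname{cov}(W_t,Z_{t'})+\operatorname{cov}(Z_t,W_{t'})\}.\tag{15}$$
The sum of the two Kullback–Leibler divergences is
$$\tfrac12\|\Sigma_+^{-1/2}\Gamma\Sigma_-^{-1/2}\|_F^2\le\tfrac12\|\Gamma\|_F^2,\tag{16}$$
where $\|\cdot\|_F$ is the Frobenius norm. If the left side is at most $1/2$, Pinsker's inequality gives the lower bound $\theta/2$.

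Now take $\varphi(t)=\cos2\pi n(t-\tau)$, $z=0$ and $\theta=c_0n^{-s}$, in the manner of an example of Reiß (2011). Then (D3) holds and $\Gamma=0$. This gives the term $n^{-s}$.

In B.3–B.5, $\rho$ denotes the rate to be proved, and we may assume $n^{-s}\le\rho\le1$. Set
$$c_1=\tfrac12\min(\tau,1-\tau),\qquad h=c_1\rho^{1/s},\qquad\theta=c_0\rho.$$
Fix a smooth $\Phi$ supported in $[-1,1]$, with $|\Phi|\le1$, $\Phi(0)=1$ and $\int\Phi=0$. Put $\varphi_d(t)=\Phi((t-d-\tau)/h)$ and $\varphi=\sum_d\varphi_d$. Then (D3) holds for small $c_0$. Since $nh\ge c_1$, each bump contains at most $Cnh$ grid points.

### B.3 The drift terms when $s\ge1/2+\eta$

Let $\ell=c_1\ell_*(\rho)\le h$ and $\psi(x)=(1-x)(1-3x)$. Note that $\psi(0)=1$, $\psi(1)=0$ and $\int_0^1\psi=0$. Define $Z_t=\varphi(t)H_t$, where
$$H_t=\int_{t-\ell}^t\psi\Big(\frac{t-x}\ell\Big)dW_x,\qquad \tilde H_t=\frac1\ell\int_{t-\ell}^t\psi'\Big(\frac{t-x}\ell\Big)dW_x.$$
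These processes are needed only for $t\ge\ell$, since $\varphi$ vanishes on $[0,\ell]$. Stochastic Fubini gives $dH=dW+\tilde H\,dt$, so $z=\varphi'H+\varphi\tilde H$.

By the Itô isometry, Gaussianity and $\ell\le h$,
$$\|z_t\|_4\le C\ell^{-1/2},\qquad\|z_t-z_{t'}\|_4\le C\ell^{-1/2}\Big(1\wedge\frac{|t-t'|}\ell\Big)^{1/2}.$$
Since $\theta\ell^{-1/2-\eta}\le Cc_0$, the drifts $\pm\theta z$ satisfy (D4-$\eta$).

The covariance of $W_{t'}$ and $Z_t$ vanishes for $t'\le t-\ell$. It also vanishes for $t'\ge t$, because $\int\psi=0$. In between, it is at most $C\ell|\varphi(t)|$ in absolute value. For each grid point $t$, fewer than $n\ell$ grid points lie in $(t-\ell,t)$. Hence
$$\|\Gamma\|_F^2\le C\theta^2Tn^2h\ell^3\le Cc_0^2\,Tn^2\rho^{1/\gamma}.$$
This proves the bound for $\rho=(n^2T)^{-\gamma}$. For $\rho=n^{-(1/2+\eta)}$ we have $\ell\le1/n$, so $\Gamma=0$ and the two data laws coincide for every $T$.

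### B.4 The drift terms when $s<1/2+\eta$

Here $n^{-(1/2+\eta)}\le n^{-s}$, so only $\rho=(n^2T)^{-\gamma}$ needs attention. Let $\ell=c_1\ell_*(\rho)\ge h$.

Choose a smooth $\chi$ that equals $1$ up to $\tau+h$, decreases to $-1$ at $\tau+h+\ell$, and is constant afterwards. We can arrange $|\chi'|\le C/\ell$ and $|\chi''|\le C/\ell^2$. With $\chi_d(t)=\chi(t-d)$, define
$$Z_t=\sum_{d=0}^{T-1}\chi_d(t)\int_0^t\varphi_d\,dW.$$
Its diffusion coefficient is $\varphi$, and $z_t=\sum_d\chi_d'(t)\int_0^t\varphi_d\,dW$. Thus
$$\|z_t\|_4\le\frac{C\sqrt h}\ell,\qquad\|z_t-z_{t'}\|_4\le\frac{C\sqrt h}\ell\Big(1\wedge\frac{|t-t'|}\ell\Big).$$
Since $\theta\sqrt h\,\ell^{-1-\eta}\le Cc_0$, (D4-$\eta$) holds.

The function $V_d(t)=\int_0^t\varphi_d$ is supported on the $d$th bump and bounded by $2h$. By (15), the covariance difference is
$$\Gamma_1(t,t')=2\theta\sum_dV_d(t\wedge t')\{\chi_d(t)+\chi_d(t')\}.$$
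It vanishes unless $t\wedge t'$ lies in some bump $d$ and $t\vee t'\le d+\tau+h+\ell$. There are at most $CTn^2h\ell$ such pairs. Therefore
$$\|\Gamma_1\|_F^2\le C\theta^2Tn^2h^3\ell.\tag{17}$$
The right side is at most $Cc_0^2Tn^2\rho^{1/\gamma}=Cc_0^2$, as required.

### B.5 The middle term of (1), and Proposition 4.1

Let $\rho=(n^{3/2}T)^{-s/(2s+3)}$. We may assume $\rho\ge T^{-1/2}$. Then $\rho^{3/s}\le n^{-3/2}$, so $h\le\ell:=c_1n^{-1/2}$.

Take $z=0$, which gives $\Gamma(t,t')=4\theta\sum_dV_d(t\wedge t')$. Define $\chi_d$ and $\Gamma_1$ as in B.4, with the present $\ell$. Let $\mathbf p_d$ and $\mathbf q_d$ be the vectors of grid values of $V_d$ and $1-\chi_d$. Then
$$\Gamma=\Gamma_1+2\theta\sum_d(\mathbf p_d\mathbf q_d^\top+\mathbf q_d\mathbf p_d^\top).$$

For a vector $\mathbf x$, put $\bar x(t)=\sum_{i/n\ge t}x_i$. We have
$$\mathbf q_d^\top\mathbf x=-\int\chi_d'\bar x,\qquad\mathbf x^\top\Sigma_\pm\mathbf x\ge\frac14\int\bar x^2.$$
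The Cauchy–Schwarz inequality gives $\mathbf q_d^\top\Sigma_\pm^{-1}\mathbf q_d\le4\int(\chi')^2\le C/\ell$.

The $\mathbf p_d$ have disjoint supports and $|\mathbf p_d|^2\le Cnh^3$. Using $\Sigma_+\ge I$, we obtain
$$\Big\|\Sigma_+^{-1/2}\sum_d\mathbf p_d\mathbf q_d^\top\,\Sigma_-^{-1/2}\Big\|_F^2\le\sum_d|\mathbf p_d|^2\,\mathbf q_d^\top\Sigma_-^{-1}\mathbf q_d\le\frac{CTnh^3}\ell.$$
The transposed term is bounded in the same way. Together with (17), the left side of (16) is at most
$$C\theta^2Th^3(n^2\ell+n/\ell)\le Cc_0^2\,Tn^{3/2}\rho^{2+3/s}=Cc_0^2.$$
This completes the lower bounds for continuous prices.

For Proposition 4.1, use the same driftless pair with $\rho=(n^2T\delta)^{-s/(2s+3)}$. The case $\rho<n^{-s}$ is covered by B.2, and the condition on $\delta$ ensures $h\le\delta$. Both models have the same $\mu$.

The permitted returns on day $d$ are functions of the variables $Y_i-X_{d+\tau-\delta}$ with $i/n$ in the window. These vectors are independent across days and have covariance at least $I$. Their covariance matrices differ by $4\theta V_d(t\wedge t')$, which has at most $Cn^2h\delta$ nonzero entries. By (16), the divergence is at most $C\theta^2Tn^2h^3\delta\le Cc_0^2$. ∎

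### B.6 The jump term

As in Jacod and Reiß (2014), we match two Lévy exponents at low frequencies. The noise is handled by replacing one return at a time.

Let $\varsigma=n^{-1/4}$ and $k=\lceil\kappa'\log(nT)\rceil$, with $\kappa'$ large. For $|j|\le k$, put
$$x_j=\frac{j\varsigma}k,\qquad w_j=\binom{2k}{k+j}\Big/\binom{2k}k\le1.$$
With $\theta=c_0(\varsigma/k)^{2-\beta}$, define
$$\nu_0=\theta\sum_{j\ne0\text{ even}}w_jx_j^{-2}\delta_{x_j},\qquad\nu_1=\theta\sum_{j\text{ odd}}w_jx_j^{-2}\delta_{x_j}.$$
All jump sizes are at most one in absolute value. Since $\beta<1$, we have $\int|x|^\beta\nu_e(dx)\le2c_0\sum_{j\ge1}j^{\beta-2}\le Cc_0$ for $e=0,1$.

Let $\varphi(t)=\cos^2\pi(t-\tau)$ and $a=0$. In model $e$, the jumps are Poisson with $F_t=\varphi(t)\nu_e$. The variance is $1+\theta\varphi(t)$ in model 0 and $1$ in model 1. Both models lie in $\mathcal P_\beta^{\rm jump}$, and their values of $u(\tau)$ differ by at least $\theta/3$.

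Set $Y_0=0$. In model $e$, the vector of observed returns has the law of $\mathbf G+\mathbf R^e$. Here $\mathbf G$ is the return vector of a standard Brownian motion plus noise. The coordinates $R_i^e$ are independent of each other and of $\mathbf G$. Their characteristic functions are $\exp(-t_i\Psi_e)$, where $t_i=\int_{(i-1)/n}^{i/n}\varphi\le1$ and
$$\Psi_0(y)=\frac{\theta y^2}2+\int(1-\cos xy)\,\nu_0(dx),\qquad\Psi_1(y)=\int(1-\cos xy)\,\nu_1(dx).$$
By the binomial theorem,
$$(\Psi_0-\Psi_1)''(y)=\theta\sum_{|j|\le k}(-1)^jw_j\cos(x_jy)=\theta\binom{2k}k^{-1}\Big(2\sin\frac{\varsigma y}{2k}\Big)^{2k}.$$
Integrating twice from zero gives $|\Psi_0(y)-\Psi_1(y)|\le y^24^{-k}$ for $|y|\le k/(2\varsigma)$.

Let $\mathcal N$ be an independent standard normal variable. By Fourier inversion, the densities of $R_i^0+\varsigma\mathcal N$ and $R_i^1+\varsigma\mathcal N$ differ by at most
$$C(\varsigma^{-3}4^{-k}+\varsigma^{-1}e^{-k^2/8})\le Cn4^{-k}.$$
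Both variables are centered with bounded variance. Integrate the density difference over $[-2^k,2^k]$, and apply Chebyshev's inequality outside. This gives
$$d_{TV}(R_i^0+\varsigma\mathcal N,\;R_i^1+\varsigma\mathcal N)\le Cn2^{-k}.\tag{18}$$

Next, for $\mathbf y\in\mathbb R^{nT}$, put $y_{nT+1}=0$ and $(\nabla\mathbf y)_j=y_j-y_{j+1}$. Then $\operatorname{var}(\mathbf y^\top\mathbf G)=|\nabla\mathbf y|^2+|\mathbf y|^2/n$. For every $i$,
$$y_i^2=\sum_{j\ge i}(y_j^2-y_{j+1}^2)\le2|\mathbf y|\,|\nabla\mathbf y|\le\sqrt n\,\operatorname{var}(\mathbf y^\top\mathbf G).$$
Hence, for each $i$, $\mathbf G$ has the law of $\varsigma\mathcal N$ placed in coordinate $i$ plus an independent Gaussian vector.

By (18), replacing $R_i^0$ with $R_i^1$ changes the law of the entire sample by at most $Cn2^{-k}$ in total variation. After all $nT$ replacements, the distance is at most $Cn^2T2^{-k}\le1/2$, provided $\kappa'$ is large. The resulting lower bound is
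$$\frac\theta{12}\ge\frac{c\,n^{-(2-\beta)/4}}{\log^2(nT)}.$$
This completes the proof of Theorem 4.1. ∎
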